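# The Sample Complexity of Stationary Equilibria in Discounted Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In single-agent Reinforcement Learning, a near-optimal stationary policy can be learned from polynomially many samples, and under a mixing condition the bound is uniform in the discount factor $\gamma$. This paper determines what survives when there are $m$ players, so that the number of joint actions is exponential in $m$. The goal is a stationary correlated or coarse correlated equilibrium with error $\varepsilon$ per time step, in a game with $S$ states.

Uniformity survives. If the number of actions per player and the mixing time are bounded, then $\mathrm{poly}(m)\,S^{O(1/\varepsilon^2)}$ samples suffice, simultaneously for all $\gamma<1$.

Polynomial sample complexity does not survive. Any algorithm needs $\exp(\Omega(\min\{m,\varepsilon^{-2}\}))$ samples on rapidly mixing games with two states. With more states it needs $\exp(\Omega(\min\{m,\varepsilon^{-2}\log S\}))$ samples, even if the rewards are known. For a fixed discount factor and number of actions, the exponents in the upper and lower bounds agree up to a constant factor.

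## 1 Introduction

Most sample complexity bounds in discounted Reinforcement Learning (RL) have the form
$$
N\le \frac{B}{(1-\gamma)^p\,\varepsilon^2}, \tag{1}
$$
where $B$ is polynomial in the numbers $S$ and $A$ of states and actions. Throughout this paper, $\varepsilon$ is the error *per time step*, that is, the error in discounted value multiplied by $1-\gamma$.

Devraj and Meyn [1] argued that the growth of such bounds as $\gamma\uparrow1$ comes from a large constant in the value function, which has no effect on the policy. They established this for the asymptotic variance of Q-learning and conjectured a finite-sample counterpart. For one decision maker, bounds free of the discount factor are now well understood. The optimal bound for average reward is $\widetilde\Theta(SAH/\varepsilon^2)$, where $H$ is the span of the relative value function [2]. Model-free algorithms attain it [3]; see also [4].

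With $m$ decision makers there are $A^m$ joint actions, and estimating the whole model is no longer possible. Several algorithms avoid this "curse of multiple agents", but they return policies that depend on time or on history. The natural solution of a discounted problem is a stationary policy. This leaves a basic question:

<center><em>How many samples are needed to learn a stationary equilibrium?</em></center>

We answer it for correlated and coarse correlated equilibria (CE and CCE). For fixed $A$ and $\gamma\ge\frac12$, and up to polynomial factors, the answer is
$$
\min\bigl\{\,2^{\Theta(m)},\ S^{\Theta(1/\varepsilon^2)}\,\bigr\}. \tag{2}
$$
Corollary 5.1 gives the precise statement and the range of parameters. Three conclusions follow from our bounds.

(i) At each fixed accuracy, polynomially many samples in $m$ and $S$ are enough.

(ii) No bound polynomial in $m$ and $1/\varepsilon$ is possible, even with two states, two actions per player and unlimited computation.

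(iii) The principle of [1] remains valid. The upper bound involves $\gamma$ only through the span of the value functions, and under a mixing condition one data set serves every $\gamma<1$.

### 1.1 Equilibria & Reinforcement Learning

In a one-shot game, regret minimization finds an approximate CE with polynomially many payoff queries [5]. An approximate Nash equilibrium requires $2^{\Omega(m)}$ queries at constant accuracy [6, 7].

For Markov games, V-learning and related algorithms obtain polynomial bounds for history-dependent equilibria [8, 9]. Polynomial bounds for time-dependent Markov CCE appear in [10, 11]. In particular, [11] uses $\widetilde O(T^4SmA/e^2)$ samples for horizon $T$ and total error $e$. Model-based bounds for stationary equilibria, such as [12] for two-player zero-sum games, are proportional to the number of joint actions.

Two negative results are closest to this work.

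- Computing a stationary CCE is PPAD-hard [10, 13]. The hard instances are turn-based games of polynomial size, whose models can be estimated from polynomially many samples. They therefore give no statistical barrier.
- Foster, Golowich and Kakade [14] prove an exponential sample lower bound for *sparse* CCE, which are mixtures of few product policies. No sparsity is imposed here.

We are not aware of an earlier superpolynomial sample lower bound for stationary CCE, or of an earlier upper bound for general games that is polynomial in $m$.

### 1.2 Where the exponent comes from

**1. Influence.** Players affect the future only through the next state, which carries at most $\log S$ units of information. If they act independently, at most $O(\varepsilon^{-2}\log S)$ of them can have influence $\varepsilon$ on it. Bounds of this kind are known in the theory of large games [15, 16].

**2. Change of measure.** We add noise to the swap-regret dynamics of Blum and Mansour [17]. By the influence bound, the dynamics that ignore the future have bounded divergence from the dynamics that use any given continuation values, and the bound does not depend on $m$. Importance sampling then converts myopic runs into an equilibrium for *all* continuation values.

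**3. Fixed points.** Stationarity requires the continuation values to agree with the play that they induce. We arrange that order $\varepsilon^{-2}\log S$ players are influential in every equilibrium, and use them to encode a Brouwer problem of that dimension. The hard map is a variant of the hidden-path constructions in [18, 6, 7]. Passing signals between players through value functions follows [10].

**Organization:** Section 2 defines the model. Section 3 contains the algorithm and the upper bound, and Section 4 the lower bounds. Section 5 compares them and treats large action sets. Section 6 concludes. Two technical proofs are in the Appendix.

## 2 Markov Game Formulation

The state space $\mathsf X$ has $S\ge2$ elements. Each of the $m$ players has action set $\mathsf U$, with $|\mathsf U|=A\ge2$. When the joint action $u\in\mathsf U^m$ is played in state $x$, player $i$ receives $r_i(x,u)\in[-1,1]$, and the next state has distribution $P_u(x,\cdot)$.

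A *query* $(x,u)$ returns the $m$ rewards and an independent draw of the next state. Queries may be adaptive, and computation is unrestricted. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

A *stationary policy* $\phi$ assigns to each state a probability mass function (pmf) $\phi(x)$ on $\mathsf U^m$. With $P_\phi$ and $r_{i,\phi}$ the induced transition matrix and mean reward, the value function is
$$
V_i^\phi=\sum_{n\ge0}(\gamma P_\phi)^n r_{i,\phi}.
$$

A *deviation* is a map $\sigma:\mathsf X\times\mathsf U\to\mathsf U$. The policy $\phi^{i,\sigma}$ draws $u\sim\phi(x)$ and replaces $u_i$ by $\sigma(x,u_i)$. We call $\phi$ an **$\varepsilon$-CE** if
$$
(1-\gamma)\bigl[V_i^{\phi^{i,\sigma}}(x)-V_i^\phi(x)\bigr]\le\varepsilon\qquad\text{for all } i,\sigma,x. \tag{3}
$$
It is an **$\varepsilon$-CCE** if (3) holds for those $\sigma$ that ignore their second argument. Every $\varepsilon$-CE is an $\varepsilon$-CCE. The main upper bound is proved for CE and the lower bounds for CCE, so each applies to both notions.

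Write $\|V\|_{\rm sp}=\max V-\min V$. The algorithm is given a number $H\ge1$ satisfying the following.

**(G1)** $\|V_i^\phi\|_{\rm sp}\le H$ for every player $i$ and every stationary policy $\phi$.

This always holds with $H=2/(1-\gamma)$. Suppose that, for every $\phi$, any two rows of $P_\phi^{\,t}$ are within $\frac12$ in total variation. Then $\|P_\phi^nr_{i,\phi}\|_{\rm sp}\le 2\cdot2^{-\lfloor n/t\rfloor}$, and (G1) holds with $H=4t$ for every $\gamma<1$.

### 2.1 Relative Q-functions

For $h=(h_1,\dots,h_m)$ with $h_i:\mathsf X\to\mathbb R$, define
$$
Q_i^h(x,u)=r_i(x,u)+P_uh_i\,(x).
$$
For $\sigma:\mathsf U\to\math U$, the gain from deviating at $u$ is
$$
G^h_{i,\sigma}(x,u)=Q_i^h\bigl(x,(\sigma(u_i),u_{-i})\bigr)-Q_i^h(x,u).
$$
For a pmf $\mu$ on $\mathsf U^m$, put
$$
\operatorname{gap}(x,\mu,h)=\max_{i,\sigma}\ \mathsf E_{u\sim\mu}\,G^h_{i,\sigma}(x,u).
$$
Adding a constant to $h_i$ does not change the gap. As in [1], this is what removes the discount factor. Under (G1), the choice $h=\gamma V^\phi$ can be shifted into
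$$
\mathcal H=[0,H]^{S\times m}.
$$

We also use the standard identity
$$
V_i^{\phi'}-V_i^\phi=\sum_{n\ge0}(\gamma P_{\phi'})^n\Delta,\qquad
\Delta=r_{i,\phi'}+\gamma P_{\phi'}V_i^\phi-V_i^\phi . \tag{4}
$$
We call $\Delta(x)$ the *one-step gain* at $x$.

## 3 Myopic Sampling

### 3.1 The Algorithm

Set
$$
\eta=\frac{\varepsilon}{42(H+2)},\qquad T=\Bigl\lceil\frac{A\log A}{\eta^2}\Bigr\rceil,\qquad \nu=\frac{A^2}{\eta^2},\qquad \Lambda=S^{A^2T}.
$$

Fix a state $x$ and $h\in\mathcal H$. In an *$h$-run*, each player $i$ maintains an $A\times A$ stochastic matrix $M_i^t$, starting with all entries equal to $1/A$. Round $t=1,\dots,T$ has three parts.

(a) Let $p_i^t$ be the invariant pmf of $M_i^t$. Draw a joint action $U^t\sim\bigotimes_i p_i^t$.

(b) For each player $i$ and action $b$, let
$$
g_i^t(b)=\frac{r_i(x,(b,U^t_{-i}))}{H+2}+w_i^t(b),\qquad
w_i^t(b)=\frac{\mathsf E[h_i(X')\mid U_i=b]}{H+2}.
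$$
The expectation is over $U\sim\bigotimes_j p_j^t$ and $X'\sim P_U(x,\cdot)$.

(c) Suppressing the indices $i,t$, form the stochastic matrix
$$
Y(a,b)=M(a,b)\bigl[1+\eta\,p(a)\bigl(g(b)-(Mg)(a)\bigr)\bigr].
$$
Independently over $i$ and $a$, draw
$$
M_i^{t+1}(a,\cdot)\sim\operatorname{Dirichlet}\bigl(1+\nu Y(a,\cdot)\bigr).
$$

Denote the law of an $h$-run by $\mathsf P^h$. The algorithm performs only $0$-runs. These are myopic: they use the immediate rewards alone, and need at most $mA$ queries per round. The other laws appear only in the analysis.

**Step 1.** At each state $x$, perform $RB$ independent $0$-runs, where
$$
B=\lceil4mA^4\Lambda/\eta^2\rceil,\qquad R=\lceil Sm\log_2(1+1/\eta)+\log_2(2S/\delta)\rceil .
$$
Let $\mathcal S(x)$ be the set of joint actions $U^t$ that occur.

**Step 2.** For each $u\in\mathcal S(x)$, and each $u$ that differs from a member of $\mathcal S(x)$ in one coordinate, estimate $P_u(x,\cdot)$ by an empirical distribution $\widehat P_u(x,\cdot)$. Use enough samples that all $\ell_1$ errors are at most $\varepsilon/(8H)$ with probability at least $1-\delta/2$.

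**Step 3.** Find a policy $\phi$, with $\phi(x)$ supported on $\mathcal S(x)$, and functions $V_i$ with $\|V_i\|_{\rm sp}\le H$, such that
$$
\|r_{i,\phi}+\gamma\widehat P_\phi V_i-V_i\|_\infty\le\frac{\varepsilon}{16},\qquad
\widehat{\operatorname{gap}}(x,\phi(x),\gamma V)\le\frac{5\varepsilon}{8} \tag{5}
$$
for all $i$ and $x$. Here $\widehat{\operatorname{gap}}$ is computed from $\widehat P$. Return $\phi$, or an arbitrary policy if (5) has no solution.

Step 3 makes no queries. We do not claim that it is computationally efficient, and in view of [10] this should not be expected.

### 3.2 Sample Complexity

**Theorem 3.1.** *Let $\varepsilon\in(0,1]$ and $\delta\in(0,\frac12]$. The algorithm makes at most*
$$
m^3\log^2(m/\delta)\;S^{\,CA^4H^2/\varepsilon^2}
$$
*queries, and these do not depend on $\gamma$. On an event of probability at least $1-\delta$, Step 3 returns a stationary $\varepsilon$-CE for every $\gamma\in(0,1)$ for which (G1) holds.*

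The proof rests on three lemmas. The first is the influence bound.

**Lemma 3.2.** *Let $U_1,\dots,U_m$ be independent, and let $X'$ take at most $S$ values. Let $D_i(b)$ be the squared total variation distance between the law of $X'$ given $U_i=b$ and the law of $X'$. Then*
$$
\sum_i\mathsf E\,D_i(U_i)\le\tfrac12\log S .
$$
*Consequently, in every round of an $h$-run, $\sum_i\operatorname{Var}_{p_i^t}(w_i^t)\le\frac12\log S$.*

*Proof.* Pinsker's inequality gives $\mathsf E D_i(U_i)\le\frac12I(U_i;X')$, where $I$ is mutual information. By independence, $I(U_i;X')\le I(U_i;X'\mid U_1,\dots,U_{i-1})$. These terms sum to $I(U;X')\le\log S$.

The function $h_i/(H+2)$ takes values in $[0,1]$, so $w_i^t(b)$ differs from its mean by at most $\sqrt{D_i(b)}$. This gives the last claim. ∎

**Lemma 3.3.** *For each $h\in\mathcal H$ the following hold.*

(i) *For every $i$ and $\sigma:\mathsf U\to\mathsf U$,*
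$$
\mathsf E^h\Bigl[\frac1T\sum_{t}G^h_{i,\sigma}(x,U^t)\Bigr]\le3\eta(H+2).
$$

(ii) *The likelihood ratio $\mathcal L=d\mathsf P^h/d\mathsf P^0$ satisfies $\mathsf E^0[\mathcal L^2]\le\Lambda$.*

*Proof.* Let $\psi=(\log\Gamma)'$. For $z>0$ we have
$$
\psi(z)\le\log z\le\psi(1+z),\qquad \psi'(1+z)\le1/z .
$$
Both $g$ and $w$ have span at most one.

(i) The logarithm of a Dirichlet coordinate has a known mean. Given $M^t$ and $U^t$, the conditional mean of $\log M^{t+1}(a,b)$ is
$$
\psi(1+\nu Y(a,b))-\psi(A+\nu)\ \ge\ \log Y(a,b)-A/\nu .
$$
Since $\log(1+s)\ge s-s^2$ for $|s|\le\frac12$, this is at least
$$
\log M^t(a,b)+\eta p(a)\bigl(g(b)-(Mg)(a)\bigr)-\eta^2p(a)^2-A/\nu .
$$
Put $b=\sigma(a)$ and sum over $a$ and $t$. Using $pM=p$ and $M^{T+1}\le1$, we obtain
$$
\eta\,\mathsf E^h\sum_t\sum_ap^t(a)\bigl[g^t(\sigma(a))-g^t(a)\bigr]\le A\log A+T\eta^2+TA^2/\nu\le3T\eta^2 .
$$
The coordinates of $U^t$ are independent given the past. The inner sum therefore has the same mean as $G^h_{i,\sigma}(x,U^t)/(H+2)$.

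(ii) Given the past, $U^t$ has the same law in both runs, so only the Dirichlet draws contribute to $\mathcal L$. Fix $i$ and $a$. Let $\theta$ and $\theta-d$ be the Dirichlet parameters under $\mathsf P^h$ and $\mathsf P^0$, so that
$$
d_b=\nu\eta\,p(a)M(a,b)\bigl(w(b)-(Mw)(a)\bigr),\qquad\sum_bd_b=0 .
$$
Under the second law, the likelihood ratio of this draw has second moment
$$
\prod_b\frac{\Gamma(\theta_b+d_b)\Gamma(\theta_b-d_b)}{\Gamma(\theta_b)^2}\le\exp\Bigl\{\sum_bd_b^2\,\psi'(\theta_b-|d_b|)\Bigr\}.
$$
We have $\theta_b-|d_b|\ge1+\nu M(a,b)/2$. Hence the exponent is at most
$$
2\nu\eta^2p(a)^2\operatorname{Var}_{M(a,\cdot)}(w).
$$
Because $pM=p$, the law of total variance bounds the sum over $a$ by $2A^2\operatorname{Var}_p(w)$. By Lemma 3.2, the sum over players is at most $A^2\log S$. This holds for every history, and iterated conditioning gives $\mathsf E^0[\mathcal L^2]\le S^{A^2T}$. ∎

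Call $\mathcal S(x)$ *adequate* if, for every $h\in\mathcal H$, it supports a pmf $\mu$ with $\operatorname{gap}(x,\mu,h)\le\varepsilon/2$.

**Lemma 3.4.** *With probability at least $1-\delta/2$, every $\mathcal S(x)$ is adequate. The proof uses only Lemma 3.3, and remains valid if the constant $3$ in its part (i) is replaced by $9$.*

*Proof.* Fix $x$ and $h$, and measure gains in units of $H+2$. For one run, define
$$
Z_{i,a,b}=\frac1{T(H+2)}\sum_t\mathbb I\{U^t_i=a\}\bigl[Q_i^h(x,(b,U^t_{-i}))-Q_i^h(x,U^t)\bigr]\in[-1,1].
$$
Consider a batch of $B$ runs drawn from $\mathsf P^0$. By Chebyshev's inequality and a union bound, the following hold together with probability at least $\frac12$:

- For each of the $mA^2$ triples, the batch average of $\mathcal LZ_{i,a,b}$ is within $\eta/A$ of $\mathsf E^hZ_{i,a,b}$.
- The batch average of $\mathcal L$ is at least $\frac12$.

On this event, mix the empirical distributions of the runs with weights proportional to $\mathcal L$. The gain of $\sigma$ in one run is $\sum_aZ_{i,a,\sigma(a)}$, so the mixture has gap at most $2(9\eta+\eta)=20\eta$.

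All $R$ batches fail with probability at most $2^{-R}$. Take a union bound over $x$ and over the at most $(1+1/\eta)^{Sm}$ elements of $\mathcal H$ whose entries are multiples of $\eta(H+2)$. Rounding $h$ down to this grid changes the gap by at most $\eta$ units. Finally, $21\eta(H+2)=\varepsilon/2$. ∎

**Proof of Theorem 3.1.** Work on the event that all $\mathcal S(x)$ are adequate and Step 2 succeeds. This event does not involve $\gamma$.

Associate with each policy $\phi$ supported on $\mathcal S$ the set of policies $\phi'$, also supported on $\mathcal S$, for which
$$
\operatorname{gap}(x,\phi'(x),\gamma V^\phi)\le\varepsilon/2\qquad\text{for all }x .
$$
This set is nonempty by (G1) and adequacy. It is convex, and the correspondence has a closed graph. Kakutani's theorem gives a fixed point $\phi$.

At every sampled pair, $|(\widehat P_u-P_u)V(x)|\le\varepsilon/16$ whenever $\|V\|_{\rm sp}\le H$. Therefore $(\phi,V^\phi)$ solves (5).

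Conversely, any solution $(\phi,V)$ of (5) has true Bellman error at most $\varepsilon/8$ and true gap at most $3\varepsilon/4$. With $\phi'=\phi^{i,\sigma}$, this gives
$$
r_{i,\phi}+\gamma P_\phi V_i\ge V_i-\varepsilon/8,\qquad r_{i,\phi'}+\gamma P_{\phi'}V_i\le V_i+7\varepsilon/8 .
$$
Iterating the two inequalities proves (3).

At most $J=SRBTmA$ pairs are sampled. An empirical distribution based on $n$ samples has $\ell_1$ error above $\zeta$ with probability at most $2^Se^{-n\zeta^2/2}$. So $CH^2\varepsilon^{-2}(S+\log(J/\delta))$ samples per pair suffice. Since $S\ge2$, all factors polynomial in $S,A,H$ and $1/\varepsilon$ can be absorbed into the stated power of $S$. ∎

## 4 Lower Bounds

**Theorem 4.1.** *There are universal constants $c,C,\varepsilon_0,m_0>0$ with the following property. Let $A=2$, $\gamma\in[\frac12,1)$, $\varepsilon\le\varepsilon_0$ and $m\ge m_0$. Suppose an algorithm makes at most $N$ queries and returns a stationary $\varepsilon$-CCE with probability at least $\frac12$ on every game in a given class.*

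(i) *If the class consists of all two-state games satisfying (G1) with $H=2$, then*
$$
N\ge\exp\bigl(c\min\{m,\ \varepsilon^{-2}\}\bigr).
$$

(ii) *If the class consists of all $S$-state games, where $\log S\ge C\log^2(1/\varepsilon)$, then*
$$
N\ge\exp\bigl(c\min\{m,\ \varepsilon^{-2}\log S\}\bigr).
$$
*This holds even when the rewards are known in advance.*

**Overview of proofs:** A joint action encodes a point $Z\in[-1,1]^d$, and a query reveals no more than $f(Z)$ for a hidden map $f$. The value functions record the mean of $f(Z)$. The transitions give the players an incentive to report that mean through their actions. In equilibrium $Z$ is then concentrated near a fixed point of $f$, which is hard to find.

### 4.1 A Hidden Fixed Point

On $\mathbb R^d$ use the normalized inner product $\langle z,z'\rangle=d^{-1}\sum_jz_jz_j'$ and its norm. Put $\varrho=10^{-3}$. The proof of the next result is in Appendix A.

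**Proposition 4.2.** *For each $d$ and $N$ there are a random map $f:[-1,1]^d\to[-1,1]^d$, a random vector $\xi\in\{\pm1\}^d$ and an event $\mathcal E$ such that:*

(i) *On $\mathcal E$, every coordinate $f_j$ is $(3/\varrho)$-Lipschitz, and $\|f(z)-z\|\le\varrho$ implies $\|z-\xi\|\le\varrho$.*

(ii) *If an algorithm evaluates $f$ at most $N$ times and returns $\hat z\in[-1,1]^d$, then*
$$
\mathsf P\bigl\{\mathcal E^c\ \text{ or }\ \langle\hat z,\xi\rangle\ge\tfrac14\bigr\}\le2(3N+1)^2e^{-d/32}.
$$

Fix the universal constants
$$
\alpha=\varrho^4/126,\qquad\beta=\alpha^2/480,\qquad L=\lceil3\varrho^{-2}\beta^{-3}\rceil .
$$
We use $k=dL$ indices $i=(j,l)$, with $1\le j\le d$ and $1\le l\le L$. Define thresholds $\theta_l=-1+(2l-1)/L$. A vector $u\in\{\pm1\}^k$ encodes the point $Z(u)$ with coordinates
$$
Z_j(u)=L^{-1}\sum_lu_{(j,l)} .
$$
Given pmfs $\mu_1,\dots,\mu_d$ on $\{\pm1\}^k$, define
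$$
z_j=\mathsf E_{\mu_j}f_j(Z(u)),\qquad y_{(j,l)}=z_j-\theta_l,\qquad
W(u)=\#\{i:\ |y_i|\ge\alpha,\ u_i\ne\operatorname{sign}y_i\}. \tag{6}
$$
We take $\operatorname{sign}0=1$.

**Lemma 4.3.** *On $\mathcal E$, if $\mathsf E_{\mu_j}W\le\alpha k$ for every $j$, then $\langle\mathsf E_{\mu_1}Z,\xi\rangle\ge\frac14$.*

*Proof.* The vector $(\operatorname{sign}y_i)_i$ encodes each coordinate of $z$ to within $1/L\le\alpha$. For each $j$, at most $\alpha L+1\le2\alpha L$ thresholds are within $\alpha$ of $z_j$. Consequently,
$$
\|Z(u)-z\|^2\le\frac2d\sum_j|Z_j(u)-z_j|\le10\alpha+4W(u)/k .
$$
Under each $\mu_j$, the mean of $\|Z-z\|$ is therefore at most $\sqrt{14\alpha}=\varrho^2/3$.

The Lipschitz bound gives $|f_j(z)-z_j|\le\varrho$ for every $j$. Hence $\|z-\xi\|\le\varrho$, and so $\|\mathsf E_{\mu_1}Z-\xi\|\le2\varrho$. ∎

In both constructions below, a query to the game can be simulated with one evaluation of $f$. We show that, on $\mathcal E$, every $\varepsilon$-CCE supplies pmfs satisfying the hypothesis of Lemma 4.3. The vector $\mathsf E_{\mu_1}Z$ can be computed from the returned policy without further queries. Proposition 4.2 (ii) then yields
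$$
3N+1\ge\tfrac12e^{d/64}. \tag{7}
$$
Surplus players have zero reward and no effect. Surplus states are absorbing and unreachable.

### 4.2 Two States

In this game the players vote on whether to remain in the current state. A small penalty keeps the vote close, so that each of them has influence of order $1/\sqrt k$.

The states are $0$ and $\bot$, and the actions are $\pm1$. There are $k$ *voters*, indexed as above, and each voter is paired with a *balancer*. The point $Z(u)$ is computed from the voters' actions. Let $\Sigma$ be the sum of all $2k$ actions, let $w=\sqrt{k/\beta}$, and write $[s]$ for the projection of $s$ onto $[-1,1]$.

At $\bot$, all rewards are zero and the next state is uniform. At $0$, the chain remains at $0$ with probability
$$
q(u)=\tfrac12+\tfrac14[\Sigma/w],
$$
and player $i$ receives
$$
r_i(0,u)=\tfrac14F_i(u)-\beta u_i\bigl[(\Sigma-u_i)/w\bigr].
$$
Here $F_{(j,l)}(u)=f_j(Z(u))-\theta_l$ for voters, and $F_i=0$ for balancers.

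**Proof of Theorem 4.1 (i).** For a stationary policy $\phi$, let $\bar r_i$ and $\bar q$ be the means of $r_i(0,\cdot)$ and $q$ under $\phi(0)$. The Bellman equation gives
$$
V_i^\phi(0)-V_i^\phi(\bot)=\frac{\bar r_i}{1-\gamma(\bar q-\frac12)} .
$$
Thus (G1) holds with $H=2$. Moreover,
$$
h_i:=\gamma\bigl[V_i^\phi(0)-V_i^\phi(\bot)\bigr]=\kappa\bar r_i\qquad\text{for some }\kappa\in[\tfrac25,\tfrac43].
$$

Suppose $\mathcal E$ holds and $\phi$ is an $\varepsilon$-CCE. In (6), take every $\mu_j$ to be the law of the voters' actions under $\phi(0)$. For a voter, $|4\bar r_i-y_i|\le4\beta\le\alpha/2$. If $|y_i|\ge\alpha$, it follows that $h_i$ has the sign of $y_i$ and $|h_i|\ge\alpha/20$. For a balancer, $|h_i|\le4\beta/3$.

Let $u_i^\circ=\operatorname{sign}h_i$ for each voter, and give its balancer the opposite action. Then $\sum_iu_i^\circ=0$. Consider the deviation in which player $i$ always plays $u_i^\circ$. At every time the chain started at $0$ is at $0$ with probability at least $\frac14$. By (3) and (4), the one-step gain at $0$ is at most $4\varepsilon$. Summing over players gives $\mathsf E_{\phi(0)}G\le8k\varepsilon$, where
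$$
G(u)=\sum_i\Bigl\{r_i(0,(u_i^\circ,u_{-i}))-r_i(0,u)+h_i\bigl(q(u_i^\circ,u_{-i})-q(u)\bigr)\Bigr\}.
$$

There are four contributions to $G(u)$.

1. The penalties contribute
$$
\beta\sum_i(u_i-u_i^\circ)\bigl[(\Sigma-u_i)/w\bigr]\ \ge\ \beta\,\Sigma\cdot[\Sigma/w]-4\beta k/w .
$$
2. One voter moves $Z$ by at most $2/\sqrt{Lk}$. By the Lipschitz bound and the choice of $L$, this changes $F_i/4$ by at most $\beta/w$. These terms total at least $-\beta k/w$.
3. One player changes $q$ by at most $1/(2w)$. The balancers' continuation terms therefore total at least $-\beta k/w$.
4. The voters' continuation terms are nonnegative. When $|\Sigma|\le w/2$, a change of action moves $q$ by exactly $1/(2w)$, and these terms total at least $\alpha W(u)/(40w)$.

When $|\Sigma|>w/2$, we have $\beta\,\Sigma\cdot[\Sigma/w]\ge\beta w/4=k/(4w)$, which also exceeds $\alpha W(u)/(40w)$. In all cases,
$$
G(u)\ge\frac1w\Bigl(\frac{\alpha W(u)}{40}-6\beta k\Bigr).
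$$
Taking expectations gives
$$
\frac{\mathsf EW}k\le\frac{40}\alpha(6\beta+8\varepsilon w)\le\alpha\qquad\text{provided }\varepsilon w\le\alpha^2/640 .
$$
The proviso holds when $k\le c\varepsilon^{-2}$. Choose the largest $d$ for which this holds and $2dL\le m$. Then (7) proves the claim, for $m_0$ large enough and $\varepsilon_0$ small enough. ∎

### 4.3 Many States

To gain the factor $\log S$, the next state will name a set of players who are to be paid. The following lemma provides a short list of such sets in which every player can raise its own chance of being named. Its proof, a soft covering argument in the manner of Wyner [19], is in Appendix B.

**Lemma 4.4.** *Let $\lambda\in(0,\frac13]$ and let $I$ be a set of size $n\ge2$. There are at most $Cne^{2\lambda^2n}$ subsets $J_b\subset I$, each of size at most $n/2$, and weights $\pi_b(u)\ge0$ for $u\in\{\pm1\}^I$, with $\sum_b\pi_b(u)\le\frac12$. They can be chosen so that, whenever $u'$ is obtained from $u$ by raising $u_i$ from $-1$ to $1$:*

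(i) *$\pi_b(u')\ge\pi_b(u)$ for each $b$ with $i\in J_b$, and the total increase over these $b$ is at least $\lambda/256$;*

(ii) *$\sum_b|\pi_b(u')-\pi_b(u)|\le2\lambda$.*

Take $\gamma=\frac12$ for now, and set
$$
\lambda=2^{13}\varepsilon/\alpha,\qquad\omega=2^{-14}\alpha .
$$

**States.** Build a tree whose root is labelled by the set of all $k$ indices. A node labelled $I$ with $|I|\ge2$ has one child for each nonempty set $J_b$ in Lemma 4.4. Nodes labelled by singletons are leaves.

Replace the root by $d$ copies $o_1,\dots,o_d$ that share its children. Add states $(j,+)$ and $(j,-)$ for each $j$, and an absorbing state $\bot$.

**Players.** Each index $i$ has two *relays* $i^0,i^1$ and one *reader* $i^*$. At a node of depth $n$ whose label contains $i$, the *speaker* for $i$ is $i^*$ if the node is a leaf, and $i^{\,n\bmod2}$ otherwise. Only speakers' actions have any effect. We denote them by $u$.

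**Transitions.**

- A non-leaf node moves to child $b$ with probability $\pi_b(u)$.
- The root $o_j$ also moves to $(j,\pm)$ with probability $\frac14(1\pm f_j(Z(u)))$.
- A leaf labelled $\{(j,l)\}$ moves to $o_j$ with probability $\omega$ if its speaker plays $1$.
- All remaining probability goes to $\bot$.

**Rewards.**

- At a node of depth $n\ge1$, and for each $i$ in its label, the relay $i^{\,(n-1)\bmod2}$ receives $u_i$.
- At $(j,\pm)$, the reader $(j,l)^*$ receives $\frac12(\pm1-\theta_l)$.
- All other rewards are zero.

The rewards do not depend on $f$, and no speaker's action affects its own immediate reward.

**Proof of Theorem 4.1 (ii).** Let $\phi$ be an $\varepsilon$-CCE. In (6), let $\mu_j$ be the law of the speakers' actions at $o_j$. Fix $i=(j,l)$ with $y_i\ge\alpha$; the case $y_i\le-\alpha$ is symmetric. We prove two claims for every node $x$ whose label contains $i$:

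(a) For the speaker for $i$, the one-step gain at $x$ from playing $1$ is nonnegative.

(b) The probability $e(x)$ that this speaker plays $-1$ is at most $\alpha$.

We use the deviation "always play $1$". By (3), it increases the value by at most $2\varepsilon$ from any state.

*Leaves.* Each visit to $o_j$ is worth $y_i/8$ to the reader $i^*$, which has no other source of reward. Its value at $o_j$ is therefore at least $\alpha/8$. Its one-step gain at each of its leaves $x$ is at least $e(x)\omega\alpha/16$, and it is zero elsewhere. This proves (a). By (4), $e(x)\le32\varepsilon/(\omega\alpha)$, which is at most $\alpha$ when $\varepsilon_0$ is small.

*Other nodes.* Assume (a) and (b) at all descendants of $x$ that contain $i$. Let $V$ be the value function of the relay speaking for $i$ at $x$. Then $|V|\le2$, and $V$ vanishes at $\bot$ and at the states $(j',\pm)$. From any node and under any policy, the probability of a later visit to a root is at most $\omega$.

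At a child not containing $i$, it follows that $|V|\le2\omega$.

At a child containing $i$, the immediate mean reward is at least $1-2\alpha$. Until a root is visited, further rewards arrive at most every second step, and total at most $\frac14+\frac1{16}+\dots=\frac13$ in absolute value. At such a child,
$$
V\ge1-2\alpha-\tfrac13-2\omega\ge\tfrac12 .
$$

By Lemma 4.4, whatever the other players do, a change from $-1$ to $1$ at $x$ gains at least
$$
\frac12\Bigl(\frac\lambda{512}-4\lambda\omega\Bigr)\ge\frac\lambda{2048}.
$$
This proves (a).

For (b), apply (4) from $x$. The first term is at least $e(x)\lambda/2048$. The subsequent terms are nonnegative until a root is visited, by induction. Every one-step gain is at least $-2\lambda$, by Lemma 4.4 (ii), so the remaining terms contribute at least $-4\lambda\omega$. Therefore
$$
2\varepsilon\ge e(x)\lambda/2048-4\lambda\omega ,
$$
and the choices of $\lambda$ and $\omega$ give $e(x)\le\alpha$.

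Claim (b) at the roots gives $\mathsf E_{\mu_j}W\le\alpha k$ for every $j$. Hence (7) holds.

*Size of the game.* There are $3k$ players. Label sizes halve at each level, so the number of states is at most
$$
\exp(4\lambda^2k+C\log^2k).
$$
This is at most $S$ when $k\le c\varepsilon^{-2}\log S$ and $\log S\ge C\log^2(1/\varepsilon)$, for suitable constants. Choose the largest admissible $d$ with $3dL\le m$.

*Other discount factors.* For $\gamma>\frac12$, replace each $P_u$ by $P'_u=(1-s)I+sP_u$, where $s=(1-\gamma)/\gamma$. Then
$$
I-\gamma P'_\phi=2(1-\gamma)\bigl(I-\tfrac12P_\phi\bigr).
$$
The normalized value of every stationary policy is unchanged, and so is the set of $\varepsilon$-CCE. ∎

## 5 Discussion

### 5.1 Comparison of the Bounds

Let $N_{\rm CE}$ and $N_{\rm CCE}$ be the least query budgets that give success probability $\frac12$ on all games with the given $m,S,A$ and $\gamma$.

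**Corollary 5.1.** *Fix $A\ge2$ and $\gamma\in[\frac12,1)$, and let $\varepsilon,m,S$ satisfy the conditions of Theorem 4.1 (ii). With $E=\min\{m,\varepsilon^{-2}\log S\}$,*
$$
cE\ \le\ \log N_{\rm CCE}\ \le\ \log N_{\rm CE}\ \le\ C_{A,\gamma}\bigl(E+\log(mS/\varepsilon)\bigr).
$$
*For two-state games satisfying (G1) with $H=2$, the same bounds hold with constants independent of $\gamma$.*

*Proof.* The lower bounds follow from Theorem 4.1, duplicating actions if $A>2$. For the upper bounds, use the better of two algorithms. The first is that of Theorem 3.1. The second omits Step 1 and takes $\mathcal S(x)=\mathsf U^m$, which is adequate because every finite game has a CE. ∎

Stationarity alone can thus have an exponential statistical cost. Take $S=A=2$, $\gamma=\frac12$ and $\varepsilon=m^{-1/2}$. Truncating the horizon and applying [11] gives a time-dependent Markov CCE from $\widetilde O(m^2)$ samples. A stationary one requires $e^{cm}$.

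Accuracy is often stated as an absolute error $e=\varepsilon/(1-\gamma)$ in the value function. In that convention, the logarithm of the sample complexity of the two-state class has order
$$
\min\Bigl\{m,\ \frac1{(1-\gamma)^2e^2}\Bigr\},
$$
up to an additive logarithmic term. No bound of the form (1) with $B$ polynomial in $m$ is possible, for any $p$.

### 5.2 What if the Action Sets are Large?

For CCE, the dependence on $A$ can be made quasi-polynomial, at the price of a higher power of $H/\varepsilon$.

**Proposition 5.2.** *Under (G1), a stationary $\varepsilon$-CCE can be found with probability at least $1-\delta$ from*
$$
\operatorname{poly}(m,A,\log(1/\delta))\;S^{\,C(H/\varepsilon)^5\log^2A}
$$
*queries.*

*Proof.* Restrict all deviations in Section 3 to those that ignore the recommended action. The proofs of Lemma 3.4 and Theorem 3.1 are unchanged. It suffices to construct runs that satisfy Lemma 3.3 with constant $9$, and with
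$$
T=\lceil\eta^{-2}\log A\rceil,\qquad\Lambda=S^{2T^2/\eta}.
$$
Measure payoffs in units of $H+2$. Exponential weights with rate $\eta$ has regret at most $\eta^{-1}\log A+\eta T/8\le2\eta T$ over any $T$ or fewer rounds [20].

*The runs.* Players are *released* as the run proceeds, and initially none is. In each round the released players first draw their actions, independently of one another. Under the sampling law $\mathsf P^0$ these actions are uniform. Under the comparison law $\mathsf P^h$, each released player uses exponential weights on $Q_i^h(x,(\cdot,U^t_{-i}))$, started at its release.

Each unreleased player independently draws from $(1-\eta)\pi_i^t+\eta e_i^t$. Here $\pi_i^t$ is exponential weights on immediate rewards, and
$$
e_i^t(b)\propto\exp\sum_{s<t}\widehat D_i^s(b).
$$
The number $\widehat D_i^t(b)\in[0,1]$ estimates the quantity $D_i^t(b)$ of Lemma 3.2, for the current product law with the released players' actions held fixed. Polynomially many fresh queries make all errors in the run at most $\eta^2/m$, with probability at least $1-\eta$.

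Player $i$ is released after round $t$ if $\max_b\sum_{s\le t}\widehat D_i^s(b)\ge2\log A$. At most $n=2T\log S/(\eta\log A)$ releases are permitted. The likelihood ratio is then at most $A^{nT}=\Lambda$, which gives the second moment bound.

*The limit on releases is inactive when the estimates are accurate.* Since $e^s\le1+2s$ on $[0,1]$,
$$
\max_b\sum_t\widehat D_i^t(b)\le\log A+2\sum_t\sum_be_i^t(b)\widehat D_i^t(b).
$$
So the double sum is at least $\frac12\log A$ for each player that reaches the threshold. By Lemma 3.2, its total over all players is at most
$$
T\bigl(\log S/(2\eta)+\eta^2\bigr)\le T\log S/\eta .
$$
At most $n$ players therefore reach the threshold.

*Regret.* Under $\mathsf P^h$, the expected gain of player $i$ from a fixed action $b$ has the following parts.

- The two periods of exponential weights contribute at most $4\eta T$.
- Mixing with $e_i^t$ contributes at most $\eta T$.
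- Before release, the continuation values contribute at most $\sum_t\sqrt{D_i^t(b)}$. When the estimates are accurate, this is at most $\sqrt{T(2\log A+1+T\eta^2)}\le3\eta T$.
- Inaccurate estimates contribute at most $\eta T$.

The total is at most $9\eta T$. ∎

## 6 Conclusions and Future Work

The cost of learning a stationary correlated equilibrium is exponential in the number of players who can influence the next state. For a fixed discount factor and number of actions, that number has order $\varepsilon^{-2}\log S$, however many players there are. Under a mixing condition, the upper bound does not grow as the discount factor approaches one.

The exponent is sharp in $\varepsilon$ and $S$ only up to constants, which we have not tried to optimize. Three questions remain.

(i) How does the exponent depend on $H$ and $A$? Our lower bounds do not grow with either.

(ii) Does Theorem 4.1 (ii) hold for every $S\ge2$ when rewards are unknown? Between the two cases of that theorem, our bounds leave a factor of at most $O(\log^2(1/\varepsilon))$ in the exponent.

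(iii) Can the upper bound be attained from a single trajectory, without a generative model?

# Appendix

## A The Hidden Fixed Point

**Proof of Proposition 4.2.** Let $K=3N+1$. Draw $\xi_1,\dots,\xi_K$ independently and uniformly from $\{\pm1\}^d$, and put $\xi_0=0$ and $\xi=\xi_K$. Let $\Xi(t)$ be the piecewise linear path with $\Xi(n)=\xi_n$, extended as a constant on each side of $[0,K]$.

Write $D(z)=\min_t\|z-\Xi(t)\|$. Call $t\in[0,K]$ *admissible* for $z$ if $\|z-\Xi(t)\|\le\frac1{10}$. When an admissible $t$ exists, define
$$
\tau(z)=\max_{t\text{ admissible}}\Bigl\{t+2-\frac{\|z-\Xi(t)\|}{\varrho}\Bigr\}.
$$
Let $\chi(z)$ equal $1$ if $D(z)\le10\varrho$, equal $0$ if $D(z)\ge20\varrho$, and be linear in $D(z)$ in between. Define
$$
f(z)=\chi(z)\,\Xi(\tau(z)),
$$
with $f(z)=0$ when $\chi(z)=0$. This map sends points on the path forward, points slightly off the path backward, and distant points to the origin.

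Let $\mathcal E$ be the event that $|\langle\xi_n,\xi_{n'}\rangle|<\frac14$ for all $n\ne n'$. Hoeffding's inequality gives $\mathsf P(\mathcal E^c)\le K^2e^{-d/32}$.

*Separation.* On $\mathcal E$, the Gram matrix of any four of $\xi_1,\dots,\xi_K$ has least eigenvalue at least $\frac14$. It follows that
$$
\|\Xi(t)-s\,\Xi(t')\|\ge\tfrac14\qquad\text{if }0\le t'\le t-2,\quad t\le K,\quad s\in[0,1]. \tag{8}
$$
Indeed, the difference involves at most four of these vectors, and one has coefficient at least $\frac12$. In particular, any two admissible values for the same $z$ differ by less than $2$.

*Lipschitz bound.* Compare a maximizer $t$ in the definition of $\tau(z)$ with a nearest point of the path. This gives $\|z-\Xi(t)\|\le D(z)+2\varrho$. On the set $\{D<30\varrho\}$, a maximizer therefore remains admissible when $z$ moves by at most $\varrho$, and so $\tau$ is locally $(1/\varrho)$-Lipschitz there.

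Each coordinate of $\Xi$ is $2$-Lipschitz and bounded by $1$, and $\chi$ is $1/(10\varrho)$-Lipschitz. Also $f$ vanishes on $\{D>20\varrho\}$. Hence every $f_j$ is locally $(3/\varrho)$-Lipschitz on $\mathbb R^d$, and therefore globally so.

*Approximate fixed points.* Suppose $\|f(z)-z\|\le\varrho$.

If $D(z)>10\varrho$, then $f(z)$ is not on the path. In particular $f(z)\neq0$, so $\chi(z)>0$ and $\tau(z)>0$. A maximizer $t$ satisfies $\tau(z)\le t-8$, and (8) gives $\|\Xi(t)-f(z)\|\ge\frac14$. This contradicts $\|\Xi(t)-z\|\le\frac1{10}$.

Thus $D(z)\le10\varrho$, and $f(z)=\Xi(t)$, where $t$ is the projection of $\tau(z)$ onto $[0,K]$. Since $\|z-\Xi(t)\|\le\varrho$, the definition of $\tau$ gives $\tau(z)\ge t+1$. This forces $t=K$, which proves (i).

*Queries.* Let $f^{(n)}$ be the map defined in the same way from $\xi_1,\dots,\xi_n$ alone. Run the algorithm with its $q$th query $z_q$ answered by $f^{(3q)}(z_q)$, and denote its output by $z_{N+1}$.

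In this run, $z_q$ is independent of every $\xi_n$ with $n>3(q-1)$. By Hoeffding's inequality, except with probability $K^2e^{-d/32}$,
$$
\langle z_q,\xi_n\rangle<\tfrac14\qquad\text{for all }q\le N+1\text{ and }n>3(q-1). \tag{9}
$$

Assume $\mathcal E$ and (9). If $t$ is admissible for $z_q$, and $1\le n\le K$ satisfies $|t-n|\le\frac12$, then
$$
\langle z_q,\xi_n\rangle\ge\tfrac12-\tfrac18-\tfrac1{10}>\tfrac14 .
$$
So every admissible $t$ is less than $3(q-1)+\frac12$, and $\tau(z_q)<3q$ whenever it is defined. Consequently $f(z_q)=f^{(3q)}(z_q)$.

The modified run therefore coincides with the true run, and (9) gives $\langle\hat z,\xi_K\rangle<\frac14$. This proves (ii). ∎

## B A Short List of Subsets

**Proof of Lemma 4.4.** Let $J$ contain each element of $I$ independently with probability $p=\frac1{16}$. Let $\nu_u$ be the law under which $i$ is instead included with probability $p(1+\lambda u_i)$, and let $\ell_u(J)$ be its likelihood ratio with respect to the first law. Then
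$$
\mathsf E\,\ell_u=1,\qquad\mathsf E\,\ell_u^2=\Bigl(1+\frac{\lambda^2p}{1-p}\Bigr)^n\le e^{\lambda^2n}.
$$
Put $M=256e^{\lambda^2n}$, and define the event
$$
\mathcal G_{u,i}=\{i\in J,\ |J|\le n/2,\ \ell_u(J)\le M/2\}.
$$
Markov's inequality gives
$$
\nu_u\{\ell_u>M/2\}\le\tfrac1{128},\qquad\nu_u\{|J\setminus\{i\}|\ge(n-1)/2\}\le4p=\tfrac14 .
$$
The event $\{i\in J\}$ has $\nu_u$-probability at least $p/2$ and is independent of $J\setminus\{i\}$. Therefore
$$
\nu_u(\mathcal G_{u,i})\ge\tfrac34\cdot\tfrac p2-\tfrac1{128}=\tfrac1{64}.
$$

Draw $B=\lceil n(128M)^2\rceil$ independent copies $J_1,\dots,J_B$ of $J$. We require, for all $u$ and $i$,
$$
\frac1B\sum_b\min\{\ell_u(J_b),M\}\le2,\qquad
\frac1B\sum_b\ell_u(J_b)\,\mathbb I\{J_b\in\mathcal G_{u,i}\}\ge\frac1{128}. \tag{10}
$$
By Hoeffding's inequality, each of these $(n+1)2^n$ conditions fails with probability at most $e^{-2n}$. Some list therefore satisfies them all. Fix such a list, discard the sets of size greater than $n/2$, and define
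$$
\pi_b(u)=\frac{\min\{\ell_u(J_b),M\}}{4B}.
$$
By (10), the weights sum to at most $\frac12$.

When $i\in J$, raising $u_i$ multiplies $\ell_u(J)$ by $(1+\lambda)/(1-\lambda)\in[1+2\lambda,1+3\lambda]$. On $\mathcal G_{u,i}$ the result is still at most $M$. The second inequality in (10) then gives a total increase of at least $\lambda/256$, which proves (i).

When $i\notin J$, the multiplier lies in $[1-3\lambda,1]$. Truncation at $M$ cannot increase a relative change. Hence
$$
\sum_b|\pi_b(u')-\pi_b(u)|\le3\lambda\sum_b\pi_b(u)\le2\lambda ,
$$
which proves (ii). ∎
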